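# Efficient Quantile Regression with Smaller Exact Risk: Large Samples with Bounded Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighting by local error densities makes quantile regression asymptotically efficient, but limit theorems do not show that estimated weights lower the actual mean squared error. We consider random sampling with an intercept and bounded continuous covariates, whose density is bounded above and is bounded below on some ball. The conditional error law is arbitrary, apart from the quantile restriction and a finite second moment $\sigma^2$. We construct an equivariant estimator whose exact risk is at most $1-n^{-K}$ times that of quantile regression, plus $\sigma^2\exp(-n^{1/6})$, where $K$ depends only on the dimension. This holds for all $n$ beyond a threshold that does not depend on the error law. The estimator is therefore strictly better, unless the errors put mass greater than $n^{-1/2}$ within $\sigma\exp(-n^{1/7})$ of the quantile. The same estimator attains the semiparametric efficiency bound whenever the conditional density is bounded, Hölder continuous at the quantile, and not identically zero there. The corresponding statement for least squares is false. The threshold in our proof is very large, and the result is theoretical.

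KEYWORDS: Check loss function; estimated weights; heteroscedasticity; inadmissibility; semiparametric efficiency

## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) are inefficient when the errors are heterogeneous. Efficiency is restored by weighting each case by its error density at the quantile. Newey and Powell (1990) derived the efficiency bound and attained it with estimated weights. Other feasible versions are due to Koenker and Zhao (1994), Zhao (2001), Otsu (2008), and Komunjer and Vuong (2010). These results describe a limiting distribution under a fixed, regular error law.

A second line of work smooths the estimator. Reiss (1980) and Falk (1984) established the deficiency of sample quantiles under smoothness conditions. In regression, Kaplan and Sun (2017) and Fernandes et al. (2021) showed that smoothing lowers an asymptotic approximation to the mean squared error, again for smooth densities. See also He et al. (2023). Lee et al. (2012) rounded the corner of the check loss in order to improve finite-sample accuracy.

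Jung et al. (2014) combined rounding with estimated weights. Their aim was a procedure that is more accurate than standard quantile regression at the sample size in hand, and they expressed the belief that any reasonable scale estimate would help. Their simulations are encouraging, but their theorems concern limiting distributions. Their growth data also show a danger. One case receives almost half of the total weight, and weighted quantile regression has a worse cross-validation score than the unweighted fit at three of five quantiles.

This raises a basic question. Can one estimator be fully efficient and also have smaller *exact* mean squared error than quantile regression, simultaneously over heterogeneous error laws? There are two obstacles. With homogeneous errors, weighting has nothing to gain, so the noise in the weights must be paid for in some other way. With irregular densities, the usual expansions fail, and quantile regression need not converge at rate $\sqrt n$. Uniform comparisons of limiting risks, such as those of Cheng et al. (2019) for averaging estimators, leave the sign of the exact risk difference undetermined when the limits agree.

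We answer the question affirmatively for bounded continuous covariates and large $n$, excepting only laws with a near-atom at the quantile. First, averaging slightly tilted regression quantiles reduces the risk by a polynomial fraction, up to an exponentially small remainder. This requires no smoothness of the error law. Second, a test on a pilot sample makes the possible harm from weighting smaller than any power of $n$. The first gain pays for the second step. We know of no earlier estimator in the heteroscedastic quantile model with both properties.

Several ingredients are borrowed. Linear tilts of the check criterion were used for resampling by Parzen et al. (1994). That averaging helps a discontinuous estimator is the idea behind bagging (Breiman 1996; Bühlmann and Yu 2002). Small pilot samples go back at least to Bickel (1982), and Romano and Wolf (2017) use a preliminary test to decide whether to weight least squares. Section 2 describes the model, Section 3 presents the estimators and results, and the appendix contains the proofs.

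## 2 Overview of the Model and the Risk

Fix $0<q<1$, and let $\psi(r)=q-I(r\le0)$ and $\rho_q(r)=r\psi(r)$. We observe *iid* copies $(x_i,y_i)$, $i=1,\dots,n$, of
$$y=x^\top\beta+u,\qquad x=(1,z^\top)^\top,\quad z\in\mathbb R^p,\quad p\ge1 .$$
Put $d=p+1$. For $b=(b_0,\dots,b_p)^\top$, write $\tilde b=(b_1,\dots,b_p)^\top$ for the slopes. The quantile regression estimator $\hat\beta$ minimizes $\sum\rho_q(y_i-x_i^\top b)$, and its weighted version $\hat\beta_w$ minimizes $\sum w(x_i)\rho_q(y_i-x_i^\top b)$. In every minimization we select the lexicographically smallest minimizer.

Fix $M>1$ and consider the following conditions.

(C-1) $\|z\|\le1$, and $z$ has a density that is at most $M$ everywhere and at least $1/M$ on some ball of radius $1/M$.

(C-2) $P(u\le0\mid x)=q$ almost surely, and $\sigma^2\equiv Eu^2<\infty$.

(C-3) Given $x$, the error has a density $f(t\mid x)$, bounded in $(t,x)$. The function $f_0(x)=f(0\mid x)$ is not almost surely zero, and $\sup_x|f(t\mid x)-f_0(x)|=O(|t|^\gamma)$ as $t\to0$, for some $\gamma>0$.

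The design density and the ball are unknown. Condition (C-2) allows the scale, shape and support of the error to depend on $x$ in any measurable way. Condition (C-3) is used only for efficiency, and it imposes no smoothness in $x$.

Under (C-3), let $D_k=E\{f_0(x)^kxx^\top\}$ for $k=0,1,2$. These matrices are positive definite because $z$ has a density. The limiting covariance of $\hat\beta$ and the efficiency bound are, respectively,
$$\Sigma_0=q(1-q)D_1^{-1}D_0D_1^{-1},\qquad \Sigma_*=q(1-q)D_2^{-1}.$$

Let $\mathcal A$ be the set of symmetric matrices with eigenvalues in $[1/M,M]$. Write $\|b\|_A^2=b^\top Ab$, and define the risk of an estimator $T$ by
$$R_A(T)=E\|T-\beta\|_A^2,\qquad A\in\mathcal A .$$
The expectation is over both design and errors, with no truncation. After enlarging $M$ if necessary, $\mathcal A$ contains $Exx^\top$. That choice gives the integrated squared error of the fitted quantile surface, which is the criterion in Jung et al. (2014).

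For least squares, our question has a negative answer among regression equivariant estimators. If $T$ is equivariant, then $T-\hat\beta^{LS}$ depends only on the design and the least squares residuals. With *iid* normal errors independent of the design, it follows that
$$R_A(T)=R_A(\hat\beta^{LS})+E\|T-\hat\beta^{LS}\|_A^2 .$$
An equivariant estimator that is never worse than least squares must therefore equal it almost everywhere. It cannot benefit from weighting.

## 3 Efficient Quantile Regression with Smaller Exact Risk

### 3.1 Averaging tilted regression quantiles

For $\xi\in\mathbb R^p$, define
$$\hat\beta(\xi)=\arg\min_b\Big\{\sum_{i=1}^n\rho_q(y_i-x_i^\top b)-\xi^\top\tilde b\Big\}.$$
Let $\ell=\log n$ and $\epsilon=n^{-d-4}$, and let $e_1,\dots,e_p$ be the coordinate vectors of $\mathbb R^p$. Let $G$ be the event that the smallest eigenvalue of $n^{-1}\sum_{i\le n/2}x_ix_i^\top$ is at least $1/\ell$. Set
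$$\bar\beta=\frac1{2p}\sum_{j=1}^p\{\hat\beta(\epsilon e_j)+\hat\beta(-\epsilon e_j)\}\ \text{ on }G,\qquad \bar\beta=\hat\beta\ \text{ otherwise}. \tag{1}$$

**Theorem 1.** *There are $c>0$ and $n_0$, depending only on $(q,p,M)$, with the following property. Under (C-1) and (C-2), for all $n\ge n_0$ and $A\in\mathcal A$, the risk $R_A(\hat\beta)$ is finite and*
$$R_A(\bar\beta)\le(1-n^{-2d-7})R_A(\hat\beta)+\sigma^2e^{-cn}.$$

The proof is in the appendix. It rests on a contrast between the estimator and its risk. Because of the corner of the check loss, $\hat\beta(\xi)$ is a step function of $\xi$, and averaging across its jumps gains an amount of order $\epsilon$. A tilt can also be imitated by moving one design point. This makes the risk essentially smooth in $\xi$, so a symmetric tilt costs only order $\epsilon^2$. The main work is to show that the jumps are large relative to the risk, whatever the error law.

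### 3.2 Estimation and validation of the weights

Let $P_N$ denote the average over the first $N=\lceil n^{3/4}\rceil$ cases, which form the pilot sample. Let $b^\circ$ be its regression quantile. Let $\hat s$ be the minimum over $b$ of the $\lceil N/2\rceil$th smallest value of $|y_i-x_i^\top b|$, $i\le N$, as in Rousseeuw (1984). If $\hat s>0$, put
$$r=(y-x^\top b^\circ)/\hat s,\qquad h=n^{-1/4},\qquad k(r)=I(-h<r\le h)/(2h).$$

Partition $\mathbb R^p$ into cubes of side $1/\ell$. On a cube $Q$, define $\hat w$ as the pilot average of $k(r)$ over the cases with $z\in Q$, truncated to $[1/\ell,\ell]$. On empty cubes, set $\hat w=1$. For $w\in\{1,\hat w\}$ and $a\in\mathbb R^d$, define
$$g_w(a)=P_N[wx\{I(r\le x^\top a)-q\}],\qquad H_w=P_N\{wk(r)xx^\top\},$$
$$V_w=q(1-q)H_w^{-1}P_N(w^2xx^\top)H_w^{-1}.$$
Thus $g_w$ is a subgradient of the pilot criterion, and $V_w$ is a sandwich estimate of the type in Powell (1991).

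Let $\eta=\exp(-\sqrt\ell)$. We say that the weights are *validated* if $\hat s>0$ and the following three conditions hold.

(T-1) The eigenvalues of $H_1$ and $H_{\hat w}$ lie in $[1/\ell,\ell]$, and $\|g_1(0)\|\le n^{-1/2}$.

(T-2) For $w\in\{1,\hat w\}$ and all $\|a\|,\|a'\|\le10h$,
$$\|g_w(a)-g_w(a')-H_w(a-a')\|\le\eta\,(\|a-a'\|+n^{-1/2}).$$

(T-3) $\operatorname{tr}\{A(V_1-V_{\hat w})\}\ge1/\ell$ for all $A\in\mathcal A$.

Condition (T-3) says that weighting appears to help. That alone is not enough, since a spike of mass about $n^{-1/2}$ can change the risks while leaving the sandwich estimates almost unchanged. Condition (T-2) searches for such features at every plausible value of the coefficient.

Let $\check\beta=\hat\beta_{\hat w}$ if the weights are validated and $\|\hat\beta_{\hat w}-\hat\beta\|\le\hat s$. Otherwise let $\check\beta=\hat\beta$. Both fits use all $n$ cases.

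### 3.3 The combined estimator

Our estimator is
$$\beta^*=(1-n^{-1})\check\beta+n^{-1}\bar\beta . \tag{2}$$
It is regression and scale equivariant, and it uses only the data, $q$ and $M$.

**Theorem 2.** *There is $n_0$, depending only on $(q,p,M)$, such that the following statements hold under (C-1) and (C-2).*

*(a) For all $n\ge n_0$ and $A\in\mathcal A$,*
$$R_A(\beta^*)\le(1-n^{-2d-8})R_A(\hat\beta)+\sigma^2\exp(-n^{1/6}).$$

*(b) If $n\ge n_0$ and*
$$P\{0<u\le\sigma\exp(-n^{1/7})\}\le n^{-1/2}, \tag{3}$$
*then $R_A(\beta^*)\le(1-\tfrac12n^{-2d-8})R_A(\hat\beta)<R_A(\hat\beta)$ for all $A\in\mathcal A$.*

*(c) For each fixed distribution that also satisfies (C-3),*
$$E\Big\|\sqrt n(\beta^*-\beta)-D_2^{-1}\frac1{\sqrt n}\sum_{i=1}^nf_0(x_i)x_i\psi(u_i)\Big\|^2\to0 .$$
*In particular, $\sqrt n(\beta^*-\beta)\xrightarrow{d}N(0,\Sigma_*)$ and $nR_A(\beta^*)\to\operatorname{tr}(A\Sigma_*)$.*

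Condition (3) holds whenever the marginal density of $u/\sigma$ is at most $n^{-1/2}\exp(n^{1/7})$. Consider, for example, the model given by (C-1), (C-2) and any fixed bound on that density. For all large $n$, quantile regression is inadmissible in this model, and an efficient estimator is strictly better at every point of it. The model includes homogeneous errors, discontinuous densities, and densities that vanish near the quantile.

The guaranteed relative gain must tend to zero, since $\hat\beta$ is the efficient maximum likelihood estimator under asymmetric Laplace errors. At a fixed law satisfying (C-3) with $\Sigma_0\ne\Sigma_*$, the gain is of first order. The covariance $\Sigma_*$ is the one that Jung et al. (2014) obtain with known local densities or a correctly specified linear scale.

## 4 Discussion

Weighted quantile regression is usually motivated by analogy with weighted least squares. Theorem 2 shows a point at which the analogy fails. Least squares is exactly optimal among equivariant estimators at the normal model, so learning the weights must cost something there. Regression quantiles lose a little accuracy through their jumps, and recovering that loss covers the cost of learning the weights.

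The result has limits. The exponents have not been optimized, $n_0$ is far beyond practical sample sizes, and we report no numerical results. Discrete and unbounded covariates are not covered. When (3) fails, we prove only the bound in (a). Whether an efficient estimator can dominate $\hat\beta$ with no exceptional laws remains open. Finally, the smoothing in (1) differs from the $\ell_2$ adjustment of Lee et al. (2012), and we make no domination claim for that adjustment.

## Appendix

Constants $c,C>0$, and the meaning of "large $n$", depend only on $(q,p,M)$, except in the proof of Theorem 2(c). We take $n$ large throughout. Put $q_*=\min(q,1-q)$ and
$$L(b)=\sum_i\rho_q(u_i-x_i^\top b),\qquad \delta(\xi)=\hat\beta(\xi)-\beta,\qquad\delta=\delta(0).$$
Thus $\delta(\xi)$ is the selected minimizer of $L(b)-\xi^\top\tilde b$. Let $C_0=24\sqrt p$. The symbol $\mathcal N$ denotes any term bounded by $\sigma^2e^{-cn}$. Multiplication by a fixed power of $n$ preserves this form. Hoeffding's inequality gives $P(G^c)\le e^{-cn}$.

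We use two facts about convex functions. Both follow by restricting the function to line segments.

(F1) Being the selected minimizer is a local property. If two convex functions differ by a constant near $b$, then $b$ is the selected minimizer of both or of neither.

(F2) If $g(b)$ is a subgradient at $b$, and $(b-b')^\top g(b)>0$ for all $b$ on a sphere centered at $b'$, then all minimizers lie in the corresponding closed ball.

**Lemma 1.** *Let $U$ be the third largest of the $|u_i|$. Then $EU^4\le Cn^2\sigma^4$. On $G$, for all $\|\xi\|\le C_0+2$, the minimizer $\delta(\xi)$ exists and $\|\delta(\xi)\|\le C\ell U$. Also, $E(\|\delta\|^2I_{G^c})\le\mathcal N$.*

*Proof.* The first claim follows from $P(U>s)\le(n\sigma^2/s^2)^3$. For real $u$ and $s$,
$$\rho_q(u-s)-\rho_q(u)\ge q_*|s|-2\min(|u|,|s|). \tag{4}$$
On $G$ we have $\sum|x_i^\top b|\ge n\|b\|/(\sqrt2\ell)$. Hence
$$L(b)-\xi^\top\tilde b-L(0)\ge(cn/\ell-C)\|b\|-2nU,$$
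which gives the second claim.

Let $\nu_i$ be the smallest singular value of the design without row $i$. By (4), $\|\delta\|\le C\sum_i|u_i|/\nu_i$. The absolute determinant of a block of $d$ rows is a product of $p$ successive distances of points $z$ from affine spans. The density bound therefore shows that the block's smallest singular value is below $s$ with probability at most $Cs^{1/p}$. Using $4p+1$ disjoint blocks gives $E\nu_i^{-4}\le C$.

Define $G_i$ like $G$, but with row $i$ omitted. Then $G^c\subset G_i^c$ and $P(G_i^c)\le e^{-cn}$. Both $\nu_i$ and $G_i$ are independent of $u_i$. By the Cauchy–Schwarz inequality,
$$E(\|\delta\|^2I_{G^c})\le Cn\sigma^2\sum_iE(\nu_i^{-2}I_{G_i^c})\le\mathcal N. \qquad\square$$

In particular, any event of probability at most $e^{-cn}$ contributes at most $\mathcal N$ to $E\{I_G\|\delta(\xi)\|^2\}$.

**Proof of Theorem 1.** Define
$$R_G=E(I_G\|\delta\|^2),\qquad J_j(t)=\|\delta((t+\epsilon)e_j)-\delta((t-\epsilon)e_j)\|^2 .$$

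*Step 1: cases that act as linear tilts.* For each unit vector $b$, the function $|x^\top b|$ is at least $c$ somewhere in the ball concentric with that of (C-1) and of half its radius. We can therefore partition $\mathbb R^d\setminus\{0\}$ into at most $C$ Borel cones with the following property. For each cone $\mathcal C$, there are a sign $\varsigma$ and concentric balls $B\subset B^+$, of radii $r_0$ and $2r_0$, inside the ball of (C-1), such that
$$\varsigma x^\top b\ge4c_1\|b\|\qquad(z\in B^+,\ b\in\mathcal C).$$
Here $r_0,c_1\in(0,1)$ depend only on $(p,M)$.

Call case $i$ an *anchor* for $\mathcal C$ if $z_i\in B^+$ and either $\varsigma=1$ and $u_i\le0$, or $\varsigma=-1$ and $u_i>0$. By (C-2), the requirement on $u_i$ has conditional probability $\pi\in\{q,1-q\}$, which does not depend on $z_i$.

An anchor's residual has strict sign $-\varsigma$ throughout the ball of radius $c_1\|b\|$ about any $b\in\mathcal C$. On that ball, its contribution to $L(b')$ equals
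$$\text{constant}-v\,b'_0-v\,z_i^\top\tilde b', \tag{5}$$
where $v=q-1$ if $\varsigma=1$ and $v=q$ otherwise. The magnitude of $u_i$ affects only the constant.

*Step 2: the cost of a symmetric tilt.* We show that
$$E\big[I_G\{\|\delta(\epsilon e_j)\|_A^2+\|\delta(-\epsilon e_j)\|_A^2-2\|\delta\|_A^2\}\big]\le Cn\epsilon^2R_G+\mathcal N. \tag{6}$$
It suffices to prove this with $\|b\|_A^2$ replaced by $\|b\|_A^2I(b\in\mathcal C)$, for one cone.

Choose a smooth function $\varphi$ supported in $B$, with $0\le\varphi\le q_*/M$, $\int\varphi\ge c$, and second derivatives bounded by $C$. Independently mark each anchor with probability $\varphi(z_i)/\{\pi f_z(z_i)\}$, where $f_z$ is the design density. Then $P(i\text{ is marked},\,z_i\in dz)=\varphi(z)\,dz$. The event that no index $i>n/2$ is marked contributes $\mathcal N$.

For $i>n/2$ and $\zeta\in\mathbb R^p$, consider the function
$$b\mapsto\sum_{m\ne i}\rho_q(u_m-x_m^\top b)-vb_0-\zeta^\top\tilde b .$$
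Put $\Phi_i(\zeta)=\|b\|_A^2$ if this function has a selected minimizer $b\in\mathcal C$, and $\Phi_i(\zeta)=0$ otherwise. Neither $\Phi_i$ nor $G$ depends on case $i$. If that case is an anchor, (5) and (F1) give, on $G$,
$$\|\delta(\xi)\|_A^2I\{\delta(\xi)\in\mathcal C\}=\Phi_i(\xi+vz_i).$$

Consider the event that $i$ is the first marked index above $n/2$. Condition on the other cases and their marks, and change variables. The contribution of this event to the left side of (6) is at most
$$E\Big[I_G\int\Phi_i(vz)\,\big|\varphi(z-\epsilon e_j/v)+\varphi(z+\epsilon e_j/v)-2\varphi(z)\big|\,dz\Big]\le C\epsilon^2E\Big[I_G\int_{B^+}\Phi_i(vz)\,dz\Big].$$
Anchors have subdensity at least $q_*/M$ on $B^+$, so the last expectation is at most $CR_G$. Summing over $i$ and the cones proves (6).

*Step 3: jumps at other tilts.* We show that, uniformly over $|t|\le C_0+1$,
$$E\{I_GJ_j(t)\}\le Cn\,E\{I_GJ_j(0)\}+\mathcal N. \tag{7}$$
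Write $\delta_\pm=\delta((t\pm\epsilon)e_j)$. It suffices to treat the event
$$F=\{\delta_+\in\mathcal C,\ \|\delta_+\|\ge\|\delta_-\|\}$$
for one cone, since the case in which $\delta_-$ is longer is symmetric.

Let $m_0=\lceil(C_0+1)/(q_*r_0)\rceil$, and form disjoint blocks of $m_0$ indices above $n/2$. Except with probability $e^{-cn}$, some block consists entirely of anchors with $z_i\in B$.

Fix a block $\mathcal I$ and put $L_{\mathcal I}(b)=\sum_{i\notin\mathcal I}\rho_q(u_i-x_i^\top b)-m_0vb_0$. Let $b_\pm$ be the selected minimizers of $L_{\mathcal I}(b)-(\zeta\pm\epsilon e_j)^\top\tilde b$. Define
$$\Psi(\zeta)=I(b_+\in\mathcal C)\min\{\|b_+-b_-\|^2,\ c_1^2\|b_+\|^2\}.$$
Here $\Psi=0$ if $b_+$ does not exist, and $\|b_+-b_-\|=\infty$ if only $b_-$ fails to exist. The function $\Psi$ does not depend on the cases in $\mathcal I$.

Suppose that all of those cases are anchors. Apply (F1) first at $b_+$, and then throughout the open ball of radius $c_1\|b_+\|$ about it. On $G$, this gives
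$$\Psi\Big(te_j+v\sum_{i\in\mathcal I}z_i\Big)=I(\delta_+\in\mathcal C)\min\{J_j(t),\ c_1^2\|\delta_+\|^2\}. \tag{8}$$
The right side is always at most $J_j(t)$, and on $F$ it is at least $c_1^2J_j(t)/4$.

The expectation of $I_GI_FJ_j(t)$ over the event that $\mathcal I$ consists of anchors in $B$ is therefore at most
$$CE\Big[I_G\int_{B^{m_0}}\Psi\Big(te_j+v\sum z_i\Big)dz\Big]\le CE\Big[I_G\int_{(B^+)^{m_0}}\Psi\Big(v\sum z_i\Big)dz\Big]\le CE\{I_GJ_j(0)\}.$$
The first expression uses the upper density bound. The next inequality translates each $z_i$ by $te_j/(m_0v)$, which has length at most $r_0$. The last uses the lower density bound and (8) at $t=0$. Summing over blocks and cones proves (7).

*Step 4: tilts control the influence of a case.* On $G$, put
$$\omega=\max_{1\le j\le p}\{\delta_j(C_0e_j)-\delta_j(-C_0e_j)\}.$$
Replace one case by any other with $\|z\|\le1$, and let $\delta'$ minimize the new criterion $L'$. We claim that $\Delta=\delta'-\delta$ satisfies
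$$\|\Delta\|\le8\sqrt p\,\omega. \tag{9}$$

The function $t\mapsto\delta_j(te_j)$ is nondecreasing. Optimality of $\delta(\pm C_0e_j)$ and of $\delta$ then gives, for every $a\in\mathbb R^d$,
$$L(\delta+a)-L(\delta)\ge C_0\Big(\max_{j\ge1}|a_j|-\omega\Big)\ge24\|\tilde a\|-C_0\omega. \tag{10}$$
Assume $\Delta\ne0$. The difference $L-L'$ is Lipschitz with constant 3, and $L'$ is nonincreasing along the segment from $\delta$ to $\delta'$. Hence the slopes of $s\mapsto L(\delta+s\Delta)$ on $(0,1)$ lie in $[0,3\|\Delta\|]$.

If $\|\tilde\Delta\|\ge\|\Delta\|/4$, then (10) at $a=\Delta$ gives $3\|\Delta\|\ge6\|\Delta\|-C_0\omega$. This is (9).

Otherwise, $|x_i^\top\Delta|\ge\|\Delta\|/2$ for every $i$. Each residual that crosses zero for some $s\in(0,1)$ increases the slope by $|x_i^\top\Delta|$, so there are at most six such residuals. All the others have absolute value at least $\|\Delta\|/4$ at $s=1/2$. Choose $a'$ with $a'_0=0$ and $\|a'\|=\|\Delta\|/4$. Then
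$$\tfrac12\sum_\pm L(\delta+\Delta/2\pm a')\le L(\delta+\Delta/2)+6\|\Delta\|/4\le L(\delta)+3\|\Delta\| .$$
By (10) and the triangle inequality, the left side is at least $L(\delta)+6\|\Delta\|-C_0\omega$. This again gives (9).

*Step 5: the jumps control the risk.* Let $T=\delta I_G$, and let $T^{(i)}$ be its value when case $i$ is replaced by an independent copy. The Efron–Stein inequality (Efron and Stein 1981; Steele 1986) states that
$$E\|T-ET\|^2\le\tfrac12\sum_iE\|T-T^{(i)}\|^2 .$$
By (9) and Lemma 1, the right side is at most $CnE(I_G\omega^2)+\mathcal N$.

To bound the bias, let $S_n=\sum x_i\psi(u_i)$ and $\mu=ET$. Since $-S_n$ is a subgradient of $L$ at zero, we have $S_n^\top T\ge0$. The negative part of $S_n^\top\mu$ is consequently at most $|S_n^\top(T-\mu)|$. The summands of $S_n$ are bounded and centered, with covariance at least $c$ times the identity. Comparing second and fourth moments gives
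$$c\sqrt n\|\mu\|\le\tfrac12E|S_n^\top\mu|\le E|S_n^\top(T-\mu)|\le C\sqrt n\,(E\|T-\mu\|^2)^{1/2}.$$
It follows that
$$R_G\le CnE(I_G\omega^2)+\mathcal N. \tag{11}$$

Every selected minimizer is a vertex of the arrangement of hyperplanes $\{b:x_i^\top b=u_i\}$. The monotone function $t\mapsto\delta_j(te_j)$ therefore has at most $n^d$ jumps. For the index $j$ attaining $\omega$, the squares of its jumps in $[-C_0,C_0]$ sum to at least $\omega^2/n^d$. Each jump is included in $J_j(t)$ for an interval of $t$ of length $2\epsilon$. Thus, on $G$,
$$\sum_j\int_{-C_0-1}^{C_0+1}J_j(t)\,dt\ge2\epsilon n^{-d}\omega^2 .$$
Combining this with (7) and (11) yields
$$\sum_jE\{I_GJ_j(0)\}\ge c\,\epsilon n^{-d-2}R_G-\mathcal N. \tag{12}$$

*Step 6: conclusion.* On $G$, convexity and the parallelogram identity give
$$\|\bar\beta-\beta\|_A^2\le\frac1p\sum_j\Big\{\frac{\|\delta(\epsilon e_j)\|_A^2+\|\delta(-\epsilon e_j)\|_A^2}{2}-\frac{J_j(0)}{4M}\Big\}.$$
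By (6), (12) and the choice of $\epsilon$,
$$R_A(\bar\beta)-R_A(\hat\beta)\le(Cn^{-2d-7}-cn^{-2d-6})R_G+\mathcal N .$$
Lemma 1 gives $R_G\ge R_A(\hat\beta)/M-\mathcal N$, which completes the proof. $\square$

**Proof of Theorem 2.** Let $P_s$ be the average over the first $s$ cases. In expressions involving the population law $P$, all pilot quantities are held fixed. Note that $\eta\ell^C\to0$ and $\eta n^c\to\infty$ for all fixed $C,c>0$.

*Step 1: a uniform deviation bound.* Consider a class of sets with shatter coefficient $\mathbb S$. The relative deviation inequalities of Vapnik and Chervonenkis state that each of
$$\sup_S\frac{PS-P_sS}{\sqrt{PS}}\qquad\text{and}\qquad\sup_S\frac{P_sS-PS}{\sqrt{P_sS}}$$
exceeds $\lambda$ with probability at most $4\mathbb S(2s)e^{-s\lambda^2/4}$. See Boucheron et al. (2005, Theorem 5.1).

Apply this to intersections of at most one set of each of the following types: $\{z\in Q\}$ with $Q$ a cube, $\{u\le x^\top b\}$, $\{u>x^\top b'\}$, and $\{\pm x_jx_k>\lambda\}$. In this step, $x_j$ and $x_k$ denote coordinates of $x$. The class has VC dimension at most $C$. Put $\kappa=n^{1/10}$, and let $\mathcal V_s$ be the event that $|\sqrt{P_sS}-\sqrt{PS}|\le\kappa/\sqrt s$ throughout the class. Then $\mathcal V=\mathcal V_N\cap\mathcal V_n$ satisfies
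$$P(\mathcal V^c)\le n^C\exp(-n^{1/5}/4). \tag{13}$$

Let $S$ be the whole space, $\{u\le x^\top b\}$, or $\{x^\top b'<u\le x^\top b\}$. Let $w$ be any function that is constant on the partition cubes and bounded by $\ell^2$. Integrating over level sets of $x_jx_k$ and summing over cubes shows that, on $\mathcal V_s$,
$$|(P_s-P)(wx_jx_kI_S)|\le\ell^C\Big\{\kappa\sqrt{\min(P_sS,PS)/s}+\kappa^2/s\Big\}. \tag{14}$$
The bound is simultaneous in $w$ and $S$, so both may depend on the data.

*Step 2: what the test certifies.* Suppose that $\mathcal V$, (T-1) and (T-2) hold. Define $g_w^P$ and $g_w^n$ like $g_w$, with $P$ and $P_n$ in place of $P_N$.

Take $\|a\|,\|a'\|\le2h$ and put $\lambda=\|a-a'\|+n^{-1/2}$. The indicators in $g_w(a)$ and $g_w(a')$ can differ only on the slab
$$\{x^\top a-2\|a-a'\|<r\le x^\top a+2\|a-a'\|\}.$$
Its pilot probability is the intercept coordinate of an increment of $g_1$ between two points of norm at most $10h$. By (T-1) and (T-2), this probability is at most $C\ell\lambda$. On $\mathcal V_N$, the same bound holds for its population probability.

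By (14), replacing $P_N$ by $P$ or $P_n$ changes the increment of $g_w$ by at most
$$\ell^C\{\kappa\sqrt{\lambda/N}+\kappa^2/N\}\le\ell^Cn^{-1/40}\lambda. \tag{15}$$
Hence, for $g=g_w^P$ or $g=g_w^n$, and $\|a\|,\|a'\|\le2h$,
$$\|g(a)-g(a')-H_w(a-a')\|\le2\eta(\|a-a'\|+n^{-1/2}). \tag{16}$$

Let $a^\circ=(\beta-b^\circ)/\hat s$. By (C-2), $g_w^P(a^\circ)=0$, so $a^\circ$ minimizes the population criterion. By (T-1) and (14),
$$\|g_1^P(0)\|\le n^{-1/2}+\ell^C\kappa/\sqrt N=o(h/\ell).$$
Thus (16) gives $a^\top g_1^P(a)>0$ whenever $\|a\|=h$. Fact (F2) now shows that $\|a^\circ\|\le h$.

Put $a^*=-H_w^{-1}g_w^n(a^\circ)$. By (14), $\|a^*\|\le\ell^C\kappa/\sqrt n=o(h)$. Apply (16) and (F2) to the sphere centered at $a^\circ+a^*$ with radius $4\ell\eta(\|a^*\|+n^{-1/2})$. This shows that $(\hat\beta_w-\beta)/\hat s$ is within that distance of $a^*$.

The pilot cases contribute at most $\ell^C\kappa\sqrt{N/n}=o(\eta)$ to $\sqrt n\,a^*$. Therefore, for $w\in\{1,\hat w\}$,
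$$\Big\|\frac{\sqrt n(\hat\beta_w-\beta)}{\hat s}-Z_w\Big\|\le\ell^C\eta(1+\|Z_w\|),\qquad Z_w=H_w^{-1}\frac1{\sqrt n}\sum_{i>N}w(x_i)x_i\psi(u_i). \tag{17}$$
The same bounds give $\|\hat\beta_{\hat w}-\hat\beta\|\le\hat s$.

*Step 3: proof of (a).* Let $\mathcal T$ be the event that the weights are validated. Both $\mathcal T$ and $\mathcal V_N$ depend only on the pilot sample. On their intersection, (C-2) and (14) give
$$E(Z_wZ_w^\top\mid\text{pilot})=V_w+O(\ell^Cn^{-1/4}).$$

Let $\Lambda=\|\check\beta-\beta\|_A^2-\|\hat\beta-\beta\|_A^2$, which vanishes outside $\mathcal T$. On $\mathcal T\cap\mathcal V$, (17) gives $\Lambda\le\hat s^2Y/n$, where
$$Y=\|Z_{\hat w}\|_A^2-\|Z_1\|_A^2+\ell^C\eta(1+\|Z_1\|^2+\|Z_{\hat w}\|^2).$$
By (T-3), on $\mathcal T\cap\mathcal V_N$ we have $E(Y\mid\text{pilot})\le-1/\ell+\ell^C\eta<0$. Hence $E(\hat s^2YI_{\mathcal T\cap\mathcal V_N})\le0$.

On $\mathcal T$ we have $|Y|\le n\ell^C$. We also always have $\hat s\le U$ and $|\Lambda|\le C(U\|\delta\|+U^2)$. Lemma 1, (13) and Hölder's inequality now yield
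$$E\Lambda\le\ell^CE\{(U\|\delta\|+U^2)I_{\mathcal V^c}\}\le n^C\sigma^2\exp(-n^{1/5}/16).$$
By convexity, $R_A(\beta^*)\le(1-n^{-1})R_A(\check\beta)+n^{-1}R_A(\bar\beta)$. Theorem 1 then gives (a).

*Step 4: proof of (b).* Put $\theta=\sigma\exp(-n^{1/7})$. Under (3), the number of errors at most $\theta$ is binomial, with success probability between $q$ and $q+n^{-1/2}$. By the Berry–Esseen theorem, this number is below $nq$ with probability at least $c$.

Optimality in the intercept forces at least $nq$ residuals of $\hat\beta$ to be nonpositive. On the preceding event, some case therefore satisfies $\theta<u_i\le x_i^\top\delta\le\sqrt2\|\delta\|$. Thus
$$R_A(\hat\beta)\ge c\sigma^2\exp(-2n^{1/7})>0 .$$
The remainder in (a) is then at most $\frac12n^{-2d-8}R_A(\hat\beta)$, which proves (b).

*Step 5: proof of (c).* Fix a law satisfying (C-3), and allow constants to depend on it. All statements about pilot quantities below hold uniformly on $\mathcal V_N$, apart from a null set.

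The density bound and the definition of $\mathcal V_N$ give $c\le\hat s\le C$. The population gradient at $\beta+b$ is $D_1b+o(\|b\|)$, so (14) and (F2) give $\|b^\circ-\beta\|\le h$. Consequently, the conditional density of $r$ equals $\hat sf_0(x)+O(h^\gamma)$ on $|r|\le20h$.

It follows from (14) that
$$H_w=\hat sP(wf_0xx^\top)+O(n^{-c}).$$
For $\|a\|,\|a'\|\le10h$, the population increment is therefore $H_w(a-a')+O(n^{-c}\|a-a'\|)$. The set on which the two indicators differ has probability at most $C\|a-a'\|$, so (15) applies and (T-2) holds.

On cubes with $P(Q)\ge n^{-1/100}$, (14) gives $\hat w=\hat sE(f_0\mid z\in Q)+o(1)$ uniformly. The remaining cubes have total probability at most $C\ell^pn^{-1/100}$, and $\hat w\le\ell$ on them. Cube averages converge in $L^2(P)$ as the mesh shrinks, by approximation with continuous functions. Therefore $P(\hat w-\hat sf_0)^2\to0$, and
$$H_1=\hat sD_1+o(1),\quad H_{\hat w}=\hat s^2D_2+o(1),\quad \hat s^2V_1\to\Sigma_0,\quad \hat s^2V_{\hat w}\to\Sigma_* .$$
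Almost surely at most $d$ pilot residuals vanish, so $\|g_1(0)\|\le C/N$. Thus (T-1) holds as well, and (17) is valid on $\mathcal V$.

Put
$$W_n^0=D_1^{-1}n^{-1/2}\sum_i x_i\psi(u_i),\qquad W_n=D_2^{-1}n^{-1/2}\sum_i f_0(x_i)x_i\psi(u_i).$$
Conditioning on the pilot sample shows that $(\hat sZ_1-W_n^0)I_{\mathcal V_N}$ and $(\hat sZ_{\hat w}-W_n)I_{\mathcal V_N}$ tend to zero in $L^2$. A direct calculation gives $\operatorname{Var}(W_n^0-W_n)=\Sigma_0-\Sigma_*$.

If this nonnegative definite matrix is nonzero, then (T-3) holds for large $n$, and $\check\beta=\hat\beta_{\hat w}$ on $\mathcal V$. If it is zero, then $W_n^0=W_n$, and both possible values of $\check\beta$ have the same expansion. By Lemma 1 and (13), the event $\mathcal V^c$ contributes $o(1/n)$ to the risks of $\hat\beta$ and $\check\beta$. In either case,
$$E\|\sqrt n(\check\beta-\beta)-W_n\|^2\to0,\qquad R_A(\hat\beta)=O(1/n).$$
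Theorem 1 gives $R_A(\bar\beta)=O(1/n)$. The mixing in (2) therefore does not affect the expansion, and (c) follows. $\square$
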